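\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\eu}{\mathbf{e}}

\begin{document}

\title{Sharp Cost Growth Thresholds for Stability to Guarantee an Average Cost
Optimal Policy in Monotone Controlled Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract} Cao and Xie proved that a denumerable continuous-time Markov
decision process with increasing discounted values has an average-cost optimal
stationary policy if some policy reaches the empty state in finite expected time
(stability) and at finite expected cost. We determine when the cost requirement
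can be dropped, for queueing models with finitely many actions and single
arrivals at a bounded rate. Let the cost rate be bounded by an increasing
function $w$ of the number $n$ of customers. Increasing values and stability
guarantee an optimal stationary policy exactly when $w(n)=O(n^2)$ for
birth--death queues, exactly when $w(n)=O(n)$ for one queue with batch
departures, and exactly when $w$ is bounded if several queues are allowed. Above
the first two thresholds there may be no optimal policy of any kind. With two
queues and linear holding cost, every stationary policy may have infinite
average cost from some state, although the optimal average cost is finite and
attained. For one queue it suffices that the expected passage cost up to time
$T$ be $o(T)$, and $O(T)$ does not suffice. For two queues no rate of divergence,
however slow, suffices for a stationary optimum.
\\
\textit{Keywords}: Markov decision processes; Average-cost criterion; Stability;
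Optimal stationary policy; Counterexample

\section{Introduction}

The analysis of a controlled queue usually begins with a policy that keeps it
stable. To minimize the long-run average cost, one then needs to know that an
optimal policy exists. It is natural to ask whether the first step already
settles the second.

In 1989, Sennott~\cite{sen89} derived the existence of an optimal stationary
policy from bounds on the relative discounted values. Her conditions are
developed in~\cite{sen99} and carried to continuous time in~\cite{gh}. Later,
\cite{fkz} in discrete time and \cite{zhang} in continuous time required only
that the relative values have a finite lower limit at each state. In 2015, Cao
and Xie~\cite{cx} gave a criterion suited to queues: the discounted values are
increasing, and some policy is $0$-standard, meaning that its first passages to
the empty state have finite expected time and finite expected cost. They
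observed that a proof of stability can often be adapted to bound the cost as
well. Other approaches give a best stationary policy when all policies are
ergodic and certain series converge uniformly~\cite{xgc}, or a stationary policy
that is optimal for a suitable initial distribution~\cite{yu}.

Examples without an optimal policy are classical; see
\cite[Section 8.10]{put} and \cite[Section 7.1]{sen99}. Fisher and
Ross~\cite{fr} showed that a stationary optimum can be missing even when every
stationary policy is positive recurrent. These examples have bounded costs, and
for bounded costs the theorem of~\cite{cx} shows that monotonicity and stability
together exclude such behavior. It is also known that stable queues can have
heavy tails~\cite{gm}. We know of no earlier result that decides whether
monotonicity and stability suffice when the cost is unbounded.

This paper decides the question for models with single arrivals at a bounded
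rate. The answer depends on the growth of the cost and on the shape of the
model, and we find the exact threshold for three classes of models. The
sufficiency proofs combine Sennott's vanishing discount argument with two short
estimates. The main work lies in two examples, which have two actions, bounded
rates and a pure holding cost. The first borrows from the classical examples the
idea of a gain that can always be increased by postponement. The second shows
that, for vector states, the finite passage cost in~\cite{cx} cannot be replaced
by any rate of divergence.

Section 2 states the results and Section 3 proves the sufficient conditions.
Sections 4 and 5 construct the examples.

\section{Model and Main Results}

Let $\N=\{0,1,\dots\}$; ``increasing'' is meant in the weak sense. A
\emph{queueing model} is a continuous-time Markov decision process $x(t)$ with
the following data.
\begin{enumerate}
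\item The state space is $S=\N^K$, ordered coordinatewise, and
$|i|=i_1+\dots+i_K$.
\item The action sets $A(i)$ are nonempty subsets of one finite set, and the cost
rates $c(i,a)$ are nonnegative.
\item The transition rates $q(j|i,a)$ are conservative, and for some
$\Lambda<\infty$,
\[
q(j|i,a)=0\ \text{ if }|j|>|i|+1,\qquad \sum_{|j|=|i|+1}q(j|i,a)\le\Lambda .
\]
\end{enumerate}
Service and transfer rates may be unbounded, so the queueing example
of~\cite{cx} is included. The model is a \emph{birth--death queue} if $K=1$ and
all jumps are $\pm1$. Write $Q^av(i)=\sum_jq(j|i,a)v(j)$.

Policies may be randomized and history dependent, as in~\cite{zhang}, and
stationary policies may be randomized. The number $Z(t)$ of arrivals has
intensity at most $\Lambda$, and $|x(t)|\le|x(0)|+Z(t)$, so there is no
explosion. With $c_t$ the cost rate at time $t$, put
\[
J_\alpha(i,\pi)=E_i^\pi\int_0^\infty e^{-\alpha t}c_t\,dt,\qquad
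J_c(i,\pi)=\limsup_{T\to\infty}\frac1TE_i^\pi\int_0^Tc_t\,dt .
\]
Let $J_\alpha^*$ and $J_c^*$ be the infima over $\pi$. A policy is
\emph{optimal} if $J_c(i,\pi)=J_c^*(i)$ for every $i$. Let
$h_\alpha=J_\alpha^*-J_\alpha^*(0)$ whenever $J_\alpha^*(0)<\infty$. Let
$\tau=\inf\{t\ge0:x(t)=0\}$, and define the truncated passage cost
\[
C_i(T,\pi)=E_i^\pi\int_0^{T\wedge\tau}c_t\,dt .
\]

\begin{definition}
A model is \emph{monotone} if $J_\alpha^*$ is increasing for every $\alpha>0$.
A stationary policy $d$ is \emph{stable} if $E_i^d\tau<\infty$ for every $i$.
\end{definition}

An ergodic (irreducible and positive recurrent) policy is stable. A $0$-standard
policy is stable and also satisfies $C_i(\infty,d)<\infty$ for every $i$.

\begin{theorem}\label{th:main}
Let $w:\N\to[0,\infty)$ be increasing. Within each class below, consider the
monotone queueing models that have a stable policy and satisfy
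$c(i,a)\le w(|i|)$. All of them have an optimal policy of the indicated kind if
and only if $w$ satisfies the indicated bound.
\begin{center}
\begin{tabular}{lcc}
\toprule
Class & Stationary & Arbitrary\\
\midrule
Birth--death queues & $O(n^2)$ & $O(n^2)$\\
One queue, batch departures allowed & $O(n)$ & $O(n)$\\
Any number of queues & $O(1)$ & $O(n)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

Sufficiency of the entry $O(1)$ is due to~\cite{cx}. The rest of the table comes
from the next three theorems and Proposition~\ref{pr:stab}.

\begin{theorem}\label{th:suff}
Suppose that a monotone queueing model has a stationary policy $d$ with
$C_i(T,d)=o(T)$ for every $i$. Then $J_c^*$ is constant, possibly infinite, and
an optimal policy exists. If $K=1$, or if $C_i(\infty,d)<\infty$ for every $i$,
this policy can be taken stationary, and deterministic if $d$ is.
\end{theorem}

\begin{theorem}\label{th:one}
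Let $p\in\{1,2\}$, and let $w\ge0$ be increasing with
$\limsup_nw(n)/n^p=\infty$. There is a model with one queue, two actions, rates
$q(j|i,a)\le1$ and cost $c(i,a)=w(i)$, which is a birth--death queue if $p=2$,
such that:

(i) The model is monotone, and $J_\alpha^*$ is finite for all $\alpha>0$.

(ii) $\sup_\pi E_i^\pi\tau<\infty$ for every $i$, and some ergodic policy $d$ has
$C_i(T,d)=O(T)$ for every $i$.

(iii) $J_c^*\equiv w(0)$, but $J_c(i,\pi)>w(0)$ for every $i\ge1$ and every
policy $\pi$.
\end{theorem}

\begin{theorem}\label{th:two}
Let $w\ge0$ be increasing and unbounded with $w(n)=O(n)$, and let
$\varepsilon>0$. There is a model with two queues, two actions, jumps
$\pm\eu_1,\pm\eu_2$, rates $q(j|i,a)\le1$ and cost $c(i,a)=w(|i|)$ such that:

(i) The model is monotone, $J_\alpha^*$ is finite for all $\alpha>0$, and some
policy $d$ is ergodic.

(ii) $J_c^*$ is a constant not exceeding $w(0)+\varepsilon$, and an optimal
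policy exists.

(iii) For every stationary policy $f$ and every $i$ with $i_2\ge1$, we have
$E_i^fw(|x(t)|)\to\infty$ as $t\to\infty$. In particular $J_c(i,f)=\infty$.
\end{theorem}

\begin{corollary}\label{co:slow}
Let $\phi:[0,\infty)\to[1,\infty)$ be increasing and unbounded. For a suitable
$w$, the model of Theorem~\ref{th:two} satisfies, for every $i$,
\[
C_i(T,d)=O(\phi(T))\quad(T\to\infty),\qquad
0\le h_\alpha(i)=O(\phi(1/\alpha))\quad(\alpha\downarrow0).
\]
\end{corollary}

{\bf Remark 1:} The theorem of~\cite{cx} holds for scalar and vector states
alike, but the room for improving it differs. For one queue, the bound $O(1)$ on
$C_i(T,d)$ can be relaxed to $o(T)$ and not to $O(T)$. For two queues it cannot
be relaxed to any divergent bound if a stationary optimum is wanted. By
Corollary~\ref{co:slow}, the same is true of the condition
$\liminf_{\alpha\downarrow0}h_\alpha(i)<\infty$ of~\cite{zhang}.

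{\bf Remark 2:} Theorem~\ref{th:suff} asserts existence only. It does not assert
a finite solution of the average-cost optimality inequality, and it applies where
the relative values diverge. For instance, take an ergodic birth--death queue
with rates at most 1, cost $c(i)=i$ and infinite stationary mean, and allow
arrivals to be refused at $0$. Then $h_\alpha(1)\to\infty$, while the theorem
applies by Lemma~\ref{le:mon} and Proposition~\ref{pr:stab}.

{\bf Remark 3:} Both examples use state-dependent rates that are not bounded away
from zero, and an action that blocks certain arrivals. Some reducibility is
unavoidable. If every deterministic stationary policy is irreducible, then
Lemma~\ref{le:vd} gives an optimal stationary policy from monotonicity alone.

{\bf Remark 4:} Only Markov policies are admitted in~\cite{cx}. For a fixed
initial state this makes no difference. In a nonexplosive model, every policy has
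the same state--action marginals as some randomized Markov policy~\cite{fms}.

\section{Sufficient Conditions and Proof of Theorem~\ref{th:main}}

We use three standard facts. First, $J_\alpha^*$ is the minimal nonnegative
solution of the discounted optimality equation, and some deterministic stationary
policy $f_\alpha$ is discount optimal \cite[Lemma 4.2]{zhang}. Where
$J_\alpha^*(i)$ is finite,
\begin{equation}\label{eq:dcoe}
\alpha J_\alpha^*(i)=c(i,f_\alpha(i))+Q^{f_\alpha(i)}J_\alpha^*(i).
\end{equation}
Second, $\limsup_{\alpha\downarrow0}\alpha J_\alpha(i,\pi)\le J_c(i,\pi)$
\cite[Proposition A.5]{gh}. Third, Dynkin's formula holds under every policy for
every real function, up to the exit time from the finite set $\{|i|\le n\}$. For
nonnegative functions we remove this localization by Fatou's lemma.

The first lemma is Sennott's argument with the limit allowed to be infinite;
compare \cite[Lemma 4.1]{zhang}.

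\begin{lemma}\label{le:vd}
In a monotone queueing model let
$g=\liminf_{\alpha\downarrow0}\alpha J_\alpha^*(0)$. Then $J_c(i,\pi)\ge g$ for
all $i$ and $\pi$. If $g<\infty$, there are a deterministic stationary policy $f$
and an increasing $h:S\to[0,\infty]$ with
$h\le\limsup_{\alpha\downarrow0}h_\alpha$ such that $S_0=\{h<\infty\}$ contains
$0$, is closed under $f$, and
\begin{equation}\label{eq:vd}
E_i^f\int_0^Tc_t\,dt\le gT+h(i),\qquad i\in S_0,\ T\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $J_\alpha(i,\pi)\ge J_\alpha^*(0)$. If $g<\infty$,
choose $\alpha_n\downarrow0$ with $\alpha_nJ_{\alpha_n}^*(0)\to g$. By a diagonal
argument we may assume that $f_{\alpha_n}\to f$ and $h_{\alpha_n}\to h$
pointwise, the latter in $[0,\infty]$. For $i\in S_0$ we have
$\alpha_nJ_{\alpha_n}^*(i)\to g$. Each state has finitely many successors, so we
may pass to the limit in~\eqref{eq:dcoe}. This shows that the successors of $i$
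under $f$ lie in $S_0$, and that $g=c(i,f(i))+Q^{f(i)}h(i)$. Dynkin's formula and
$h\ge0$ give~\eqref{eq:vd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suff}]
If $g=\infty$, every policy is optimal. Let $g<\infty$. The policy that follows
$d$ until $\tau$ and $f$ afterwards has expected cost at most $C_i(T,d)+gT$ on
$[0,T]$. Hence it is optimal and $J_c^*\equiv g$.

If $S_0=S$, then $f$ itself is optimal. This happens when all $C_i(\infty,d)$ are
finite, because following $d$ until $\tau$ and then $f_\alpha$ shows that
$h_\alpha(i)\le C_i(\infty,d)$.

If $K=1$ and $S_0\ne S$, then $S_0$ is finite, since $h$ is increasing. Use $f$
on $S_0$ and $d$ elsewhere. This stationary policy follows $d$ until $S_0$ is
entered, which is no later than $\tau$, and follows $f$ from then on. Its
expected cost on $[0,T]$ is at most $C_i(T,d)+gT+\max_{S_0}h$, so it is optimal.
\end{proof}

\begin{proposition}\label{pr:stab}
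Let $d$ be a stable policy in a queueing model with $c(i,a)\le w(|i|)$. Suppose
that $w(n)=O(n)$, or that the model is a birth--death queue and $w(n)=O(n^2)$.
Then $C_i(T,d)=o(T)$ for every $i$.
\end{proposition}

\begin{proof}
It suffices to show that $E_i^d[w(|x(t)|);\,t<\tau]\to0$ for $i\ne0$. In the
linear case, $|x(t)|\le|i|+Z(\tau)$ for $t<\tau$, and
$E_i^dZ(\tau)\le\Lambda E_i^d\tau<\infty$. Dominated convergence applies.

In the birth--death case let $\lambda_j\le\Lambda$ and $\mu_j$ be the rates under
$d$. Stability gives $\mu_j>0$ for $j\ge1$. If $\lambda_j=0$ for some $j\ge i$,
the process is bounded and we are done. Otherwise let $l$ be the largest $j<i$
with $\lambda_j=0$, or $l=0$ if there is none. Put
\[
D_{l+1}=1,\qquad D_{j+1}=D_j\mu_j/\lambda_j\quad(j>l),\qquad
s(n)=\sum_{l<j\le n}D_j .
\]
Then $Q^ds(j)=0$ for $j\ge1$, so $E_i^ds(x(t\wedge\tau))\le s(i)$. The expected
passage time from $l+1$ to $l$ is finite and equals
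\[
\sum_{j>l}\frac{\lambda_{l+1}\cdots\lambda_{j-1}}{\mu_{l+1}\cdots\mu_j}
=\sum_{j>l}\frac1{\lambda_jD_{j+1}} .
\]
Hence $\sum_j1/D_j<\infty$. By the Cauchy--Schwarz inequality,
$(n-N)^2\le s(n)\sum_{j>N}1/D_j$ for $n>N\ge l$, and therefore $n^2=o(s(n))$. For
every $\eta>0$ there is thus a constant $M_\eta$ with $w\le\eta s+M_\eta$. This
gives
\[
E_i^d[w(x(t));\,t<\tau]\le\eta s(i)+M_\eta P_i^d(t<\tau).
\]
Let $t\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Sufficiency follows from Theorem~\ref{th:suff} and Proposition~\ref{pr:stab};
when $w$ is bounded, stability gives $C_i(\infty,d)<\infty$. Necessity in the
first row is Theorem~\ref{th:one} with $p=2$. The case $p=1$ gives necessity in
the second row and in the last entry of the third. For the remaining entry, apply
Theorem~\ref{th:two} to $\min(w(n),n)$.
\end{proof}

Both examples will be shown to be monotone by the usual value iteration argument.

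\begin{lemma}\label{le:mon}
Suppose that $c(i,a)=c(i)$ is increasing and all total jump rates are at most
$L$. Suppose that for every increasing $v$, state $i$, unit vector $\eu$ and
action $b\in A(i+\eu)$ there is $a\in A(i)$ with
\begin{equation}\label{eq:mon}
Q^bv(i+\eu)-Q^av(i)\ge-L\,\bigl(v(i+\eu)-v(i)\bigr).
\end{equation}
Then the model is monotone.
\end{lemma}

\begin{proof}
Let $v_0=0$ and $v_{n+1}=(\alpha+L)^{-1}\min_a\{c+Lv_n+Q^av_n\}$. As the action
sets are finite, $v_n$ increases to the minimal nonnegative solution of the
optimality equation, which is $J_\alpha^*$. By~\eqref{eq:mon} and induction,
every $v_n$ is increasing.
\end{proof}

\section{A One-Queue Example}

This section proves Theorem~\ref{th:one}. Subtracting a constant, we assume that
$w(0)=0$. The queue will linger at cheap levels $l_k$ and pay short visits to
expensive levels $n_k$. At $n_k$ the controller can halve the odds of going
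higher, at the price of a visit that is $16^k$ times longer. Doing so at the first
$N$ expensive levels gives an average cost $O(2^{-N})$, but no policy with finite
average cost can collect all of these gains.

\subsection*{Construction}

Let $\epsilon_k=16^{-k}$ and $n_0=0$. For $k=1,2,\dots$ in turn we choose a large
number $R_k$ and put
\[
n_k=\min\{n\ge1:w(n)\ge R_kn^p\},\qquad T_k=n_k^p/\epsilon_k,\qquad
I_k=\{n_{k-1}+1,\dots,n_k\}.
\]
Note that $w(j)\le R_kj^p$ for $j<n_k$, and that $n_k\to\infty$ as
$R_k\to\infty$. To each $j\in I_k$ we assign a destination $j^-<j$, a departure
rate $\mu_j$ and a number $D_j>0$. We set $s(0)=D_0=0$ and $s(j)=s(j^-)+D_j$. In
both of the cases below,
\[
\mu_{n_k}=\frac1{\epsilon_kT_k},\qquad D_{n_k}=\epsilon_kw(n_k),
\]
and $R_k$ is taken so large that
\begin{equation}\label{eq:R}
\frac3{\epsilon_k^3R_k}\le\frac{2^{-k}}{1+s(n_{k-1})} .
\end{equation}

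\emph{Case $p=2$.} Let $l_k=\lceil\epsilon_kn_k\rceil$ and
$r_k=\epsilon_kR_kn_k$. Take $R_k$ so large that also
$\epsilon_kn_k\ge2n_{k-1}+1$ and $r_k\ge\max\{D_{n_{k-1}},w(2n_{k-1})\}$. Put
$j^-=j-1$ throughout, and
\[
D_j=r_k\quad(j\ne n_k),\qquad \mu_{l_k}=l_k/T_k,\qquad
\mu_j=1\quad(j\ne l_k,n_k).
\]

\emph{Case $p=1$.} Let $l_k=n_{k-1}+1$ and $r_k=\epsilon_kw(n_k)$. Take $R_k$ so
large that also $n_k>l_k$ and $r_k\ge\max\{s(n_{k-1}),w(l_k)\}$. Put
$l_k^-=n_{k-1}$, $\mu_{l_k}=1/T_k$, $D_{l_k}=r_k$, and
\[
j^-=l_k,\qquad \mu_j=1/n_k,\qquad D_j=r_k(1+1/n_k)^{j-n_k}\qquad(l_k<j\le n_k).
\]

In both cases $s$ is strictly increasing and unbounded. Define arrival rates
$\lambda_j$, $j\ge1$, by
\begin{equation}\label{eq:harm}
\lambda_j\,(s(j+1)-s(j))=\mu_jD_j .
\end{equation}
Under action 1 the queue jumps from $j\ge1$ to $j+1$ at rate $\lambda_j$ and to
$j^-$ at rate $\mu_j$, and from $0$ to $1$ at rate 1. Action 2 is available only
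at $0$ and at the states $n_k$, $k\ge1$. At $0$ it blocks arrivals. At $n_k$ it
gives arrival rate $\epsilon_k\lambda_{n_k}/2$ and departure rate
$\epsilon_k\mu_{n_k}$.

Call $j\ge1$ a \emph{cut state} if $(j+1)^-=j$. No departure jumps over a cut
state. The remaining states, called \emph{passing states}, occur only for $p=1$
and are those with $l_k<j<n_k$. They satisfy $(j+1)^-=j^-$ and are not the
destination of any departure. Let $\nu_j=\mu_j$ at cut states and
$\nu_j=\lambda_j+\mu_j$ at passing states. Then \eqref{eq:harm} says that
$\lambda_jD_{j+1}=\nu_jD_j$ for all $j\ge1$. Define
\begin{equation}\label{eq:m}
m(j)=\frac1{\nu_jD_j}=\frac1{\lambda_jD_{j+1}},
\end{equation}
and let $\bar m=m$, except that $\bar m(n_k)=m(n_k)/\epsilon_k$. In both cases
$m(n_k)=T_k/w(n_k)$.

\begin{lemma}\label{le:par}
For every $k\ge1$:

(a) All $\lambda_j,\mu_j$ lie in $(0,1]$, $\lambda_{n_k}\le\mu_{n_k}$, and
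$s(n_k)\le3\epsilon_kw(n_k)$.

(b) $\sum_{j\in I_k}s(j)\bar m(j)\le9T_k$ and
$\sum_{j\in I_k}\bar m(j)\le3/(\epsilon_k^3R_k)$.

(c) $w(j)\le4s(j)$ for $n_{k-1}<j\le l_k$, and
$\sum_{l_k<j\le n_k}w(j)m(j)\le4s(l_k)m(l_k)$.
\end{lemma}

\begin{proof}
Let $p=2$. Since $D_{n_k}\ge r_kn_k$, the sequence $D_j$ is increasing. Hence
$\lambda_j\le\mu_j\le1$, $s(j)\le r_kj$ for $j<n_k$, and $s(n_k)\le2D_{n_k}$.
This proves (a). We have $2n_{k-1}<l_k\le2\epsilon_kn_k<n_k$, so
$r_kl_k/2\le s(l_k)\le r_kl_k$. As $m(l_k)=T_k/(l_kr_k)$, it follows that
\[
\frac{T_k}2\le s(l_k)m(l_k)\le T_k,\quad m(l_k)\le\frac1{\epsilon_k^3R_k},\quad
s(n_k)\bar m(n_k)\le2T_k,\quad \bar m(n_k)\le\frac1{\epsilon_k^2R_k}.
\]
At the other states of $I_k$ we have $m=1/r_k$. Over these states the sums of
$m$, $sm$ and $wm$ are at most $1/(\epsilon_kR_k)$, $n_k^2$ and
$R_kn_k^3/r_k=T_k$, respectively. Together with $w(n_k)m(n_k)=T_k$, this gives
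(b) and the second part of (c). If $n_{k-1}<j<2n_{k-1}$, then
$w(j)\le r_k\le s(j)$. If $2n_{k-1}\le j\le l_k$, then
$w(j)\le R_kj^2\le2r_kj\le4s(j)$.

Let $p=1$. On $I_k$ we have $r_k/3\le D_j\le r_k$ and $r_k\le s\le3r_k$. By
\eqref{eq:harm}, $\lambda_j=1$ at passing states, $\lambda_{l_k}\le3/T_k\le1$,
and $\lambda_{n_k}=\mu_{n_k}r_k/r_{k+1}\le\mu_{n_k}$. This proves (a). Next,
$\bar m(l_k)=\bar m(n_k)=T_k/r_k$, and the passing states have total mass at most
$3n_k/r_k\le T_k/r_k$. Since $T_k/r_k\le1/(\epsilon_k^2R_k)$, we obtain (b).
Finally, $w(l_k)\le r_k\le s(l_k)$ and $s(l_k)m(l_k)\ge T_k$, while the sum in
(c) is at most $4n_kw(n_k)/r_k=4T_k$.
\end{proof}

Let $\varphi_k=\min(s,s(n_k))$. Since $T_{k+1}\ge16T_k$ and $T_1\ge16$, part (b)
and \eqref{eq:R} yield
\begin{equation}\label{eq:sums}
\sum_{j\ge1}\bar m(j)\le1,\qquad
\sum_{j\ge1}\varphi_k(j)\bar m(j)\le9\sum_{l\le k}T_l+1\le10T_k .
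\end{equation}

\subsection*{Occupation times and the optimal value}

Fix an initial state $i\ge1$ and put $B_i=\sum_{j\le i}D_j$. For a given policy,
let $y_T(j)$ be the expected time spent at $j$ before $T\wedge\tau$. Define
$z_T(j)$ in the same way, except that time spent using action 2 at $n_k$ is
weighted by $\epsilon_k$.

\begin{lemma}\label{le:flow}
Under every policy, $z_T(j)/m(j)$ is nonincreasing in $j\ge i$, and
$y_T(j)\le B_i\bar m(j)$ for $j\ge1$. In particular, $E_i^\pi\tau\le B_i$.
\end{lemma}

\begin{proof}
Let $T<\infty$. Count the departures from $j$ if $j$ is a cut state, and all
jumps from $j$ if it is a passing state. The expected count up to $T\wedge\tau$
is $\nu_jz_T(j)$. After a counted jump, the process can return to $j$ only by an
arrival at $j-1$. If $j>i$, the first visit to $j$ also requires such an arrival.
The expected number of these arrivals is at most $\lambda_{j-1}z_T(j-1)$, and is
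zero for $j=1$. Multiply the resulting inequality by $D_j$ and use~\eqref{eq:m}:
\[
\frac{z_T(j)}{m(j)}\le\frac{z_T(j-1)}{m(j-1)}+D_j1\{j\le i\},
\]
where the first term on the right is absent for $j=1$. Hence $z_T\le B_im$ and
$y_T\le B_i\bar m$. Let $T\to\infty$ and use~\eqref{eq:sums}.
\end{proof}

For $N\ge0$ define $s_N(0)=0$ and
\[
s_N(j)-s_N(j-1)=2^{\min(k-1,N)}\bigl(s(j)-s(j-1)\bigr),\qquad j\in I_k .
\]
Then $s\le s_N\le2^Ns$, and $s_N(j)/s(j)\to2^N$ as $j\to\infty$. Put
\[
\gamma_k=\epsilon_k\mu_{n_k}D_{n_k}=\epsilon_kw(n_k)/T_k .
\]
By \eqref{eq:harm}, $Q^1s_N(j)=0$ at every $j\ge1$ other than $n_1,\dots,n_N$,
and
\begin{equation}\label{eq:sN}
Q^1s_N(n_k)>0,\quad Q^2s_N(n_k)=0\quad(k\le N),\qquad
Q^2s_N(n_k)=-2^{N-1}\gamma_k\quad(k>N).
\end{equation}
Let $f_N$ use action 2 at $0,n_1,\dots,n_N$ and action 1 elsewhere.

\begin{proposition}\label{pr:upper}
$J_c(i,f_N)\le16\cdot2^{-N}s_N(i)$. Consequently $J_c^*(i)=0$.
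\end{proposition}

\begin{proof}
Under $f_N$, the process $s_N(x(t\wedge\tau))$ is a nonnegative local martingale.
Hence $\sum_js_N(j)y_T(j)\le Ts_N(i)$. Choose $k_0>N$ such that $n_{k_0-1}\ge i$
and $s_N\ge2^{N-1}s$ above $n_{k_0-1}$. For $k\ge k_0$ we have $y_T=z_T$ on
$I_k$, so Lemma~\ref{le:flow} gives $y_T(j)\le m(j)y_T(l_k)/m(l_k)$ for
$l_k<j\le n_k$. By Lemma~\ref{le:par}(c),
\[
\sum_{j\in I_k}w(j)y_T(j)\le4\sum_{n_{k-1}<j\le l_k}s(j)y_T(j)+4s(l_k)y_T(l_k)
\le16\cdot2^{-N}\sum_{j\in I_k}s_N(j)y_T(j).
\]
The lower blocks contribute at most $w(n_{k_0-1})B_i$, and no cost is incurred
after $\tau$. This proves the bound. For fixed $i$, the value $s_N(i)$ is
constant for large $N$, so the bound tends to $0$.
\end{proof}

\subsection*{The optimal value is not attained}

\begin{proposition}\label{pr:lower}
$J_c(i,\pi)>0$ for every policy $\pi$ and every $i\ge1$.
\end{proposition}

\begin{proof}
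Let $V(t)=E_i^\pi\int_0^tw(x(u))\,du$. We may assume that $V(t)\le Mt$ for some
$M$ and all large $t$, since otherwise $J_c(i,\pi)=\infty$. We drop $i$ and $\pi$
from $E$ and $P$.

\emph{Step 1: little time is spent at $n_k$.} For every admissible action $a$ we
have $Q^a\varphi_k(j)\le0$ at all $j\ge1$. Below $n_k$ this holds because
$Q^as\le0$, and above $n_k$ because $n_k$ is a cut state. Moreover,
$Q^a\varphi_k(n_k)\le-\gamma_k$. Therefore
$\Phi_k(t)=E\varphi_k(x(t\wedge\tau))$ is nonincreasing, and Dynkin's formula
from time $t$ onwards gives
\[
\gamma_k\bigl(y_\infty(n_k)-y_t(n_k)\bigr)\le\Phi_k(t).
\]
By Lemma~\ref{le:flow} and \eqref{eq:sums},
$\int_0^\infty\Phi_k(t)\,dt\le10B_iT_k$. Hence
\begin{equation}\label{eq:Phi}
\Phi_k(t)\le10B_iT_k/t .
\end{equation}
Also $y_t(n_k)\le V(t)/w(n_k)$. Taking $t=4^kT_k$, we find for all large $k$ that
\begin{equation}\label{eq:loss}
\gamma_ky_\infty(n_k)\le M\epsilon_k4^k+10B_i4^{-k}=(M+10B_i)\,4^{-k}.
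\end{equation}

\emph{Step 2: $n_k$ is reached with probability at least of order $1/s(n_k)$.}
By \eqref{eq:loss} we can fix $N$ with
$2^N\sum_{l>N}\gamma_ly_\infty(n_l)\le s(i)$. Let $n_k>i$, and let $\sigma_k$ be
the hitting time of $n_k$. Dynkin's formula for $s_N$ up to $\sigma_k\wedge\tau$,
together with~\eqref{eq:sN}, gives
\[
s_N(n_k)P(\sigma_k<\tau)\ge s_N(i)-2^{N-1}\sum_{l>N}\gamma_ly_\infty(n_l)
\ge s(i)/2 .
\]
Thus $s(n_k)P(\sigma_k<\tau)\ge2\delta$, where $\delta=2^{-N-2}s(i)$ does not
depend on $k$.

\emph{Step 3: it is reached early enough to matter.} Optional stopping for the
bounded supermartingale $\varphi_k(x(t\wedge\tau))$ gives
$s(n_k)P(t<\sigma_k<\tau)\le\Phi_k(t)$. Put $L=10B_i/\delta$. Then Step 2 and
\eqref{eq:Phi} yield
\[
P(\sigma_k\le LT_k)\ge\delta/s(n_k).
\]
The total jump rate at $n_k$ is at most $2/(\epsilon_kT_k)$. So, whatever the
policy does, the process stays there for time $\epsilon_kT_k$ with conditional
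probability at least $e^{-2}$. By Lemma~\ref{le:par}(a),
\[
V((L+1)T_k)\ge\frac{\delta}{s(n_k)}\,e^{-2}\epsilon_kT_k\,w(n_k)
\ge\frac{\delta T_k}{3e^2}.
\]
Letting $k\to\infty$ gives $J_c(i,\pi)\ge\delta/(3e^2(L+1))>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
We check \eqref{eq:mon} with $L=2$ and arbitrary actions. Let $v$ be increasing
and $\Delta=v(j+1)-v(j)$. If $(j+1)^-=j$, the only negative terms in
$Q^bv(j+1)-Q^av(j)$ come from an arrival at $j$ and a departure from $j+1$. Each
is at least $-\Delta$. If $j$ is a passing state, the departure rate $\mu'$ at
$j+1$ is at most $\mu_j$, and the two departure terms sum to
\[
-\mu'\Delta+(\mu_j-\mu')\bigl(v(j)-v(j^-)\bigr)\ge-\Delta .
\]
The arrival terms are again at least $-\Delta$. So the model is monotone. Its
discounted values are finite because $f_0$ has finite average cost. This proves
(i).

Let $d$ always use action 1. It is irreducible, and positive recurrent by
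Lemma~\ref{le:flow}. It agrees with $f_0$ before $\tau$, so $C_i(T,d)=O(T)$. With
Lemma~\ref{le:flow} this proves (ii). Part (iii) follows from
Propositions~\ref{pr:upper} and~\ref{pr:lower}, since $J_c(0,f_0)=0$.
\end{proof}

\section{A Two-Queue Example}

This section proves Theorem~\ref{th:two}. Queue 1 can be run in two modes. Mode 1
empties the system in finite expected time but has infinite steady-state cost.
Mode 2 is cheap when started from the empty state, but it has traps, which are
ruinous when queue 1 starts from a heavy-tailed level. A good policy must
therefore remember whether the system has yet been empty.

\subsection*{Construction}

\emph{Mode 1.} Since $w$ is unbounded, there is a strictly positive probability
distribution $\theta$ on $\N$ with $\sum_n\theta_nw(n)=\infty$. Let $Y$ be the
birth--death process with rates
\[
\lambda_n=\min(1,\theta_{n+1}/\theta_n),\qquad
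\mu_{n+1}=\min(1,\theta_n/\theta_{n+1}).
\]
It is ergodic and reversible with respect to $\theta$. For $n\ge1$, let
$G_n<\infty$ be the expected time that $Y$, started at $n$, spends at $n$ before
hitting $0$. Choose $1\ge\kappa_0\ge\kappa_1\ge\dots>0$ with
$\sum_{n\ge1}\kappa_nG_n\le1/2$.

Action 1 is available everywhere. Under it, queue 1 moves as $Y$, and queue 2 has
arrival rate $1/2$. The service rate of queue 2 is $1$ when $i_2\ge2$ and
$\kappa_{i_1}$ when $i_2=1$.

Action 2 will be available only when $i_2=0$. So there is no choice before the
first time $\eta$ at which queue 2 is empty, and the numbers
\[
p_n=P_{(0,1)}\bigl(\eta\le1,\ x(\eta)=(n,0)\bigr)>0,\qquad n\in\N,
\]
do not depend on the policy.

\emph{Mode 2.} Under action 2, queue 2 has no arrivals, and queue 1 has birth and
death rates $\lambda_n'$ and $\mu_n'$, chosen as follows. Let $b_0=0$, and for
$k\ge1$ choose $b_k\ge b_{k-1}+2$ with
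\begin{equation}\label{eq:b}
p_{b_{k-1}+1}\,w(b_k)\ge k .
\end{equation}
For $n\notin\{b_0,b_1,\dots\}$ put $\lambda_n'=1$ and $\mu_n'=1/3$. From
$b_{k-1}+1$, the queue then reaches $b_k$ before $b_{k-1}$ with probability more
than $2/3$. Choose increasing times $t_k\ge k+1$ such that it does so within time
$t_k-1$ with probability at least $1/2$. Put $\mu'_{b_k}=1/t_{k+1}$ for $k\ge1$.

It remains to choose $\lambda'_{b_k}\in(0,1/t_{k+1}]$ for $k\ge0$. Consider the
reversible measure $\rho_n=\prod_{l<n}\lambda'_l/\mu'_{l+1}$, with $\rho_0=1$. On
$\{b_k+1,\dots,b_{k+1}\}$ it is proportional to $\lambda'_{b_k}$ and does not
involve the later choices. We can therefore choose these rates successively so
small that
\begin{equation}\label{eq:rho}
\sum_{n\ge1}\rho_nw(n)\le\varepsilon .
\end{equation}
Let $d$ always use action 1, and let $d'$ use action 2 wherever it is available.

\begin{lemma}\label{le:inf}
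If $i_2\ge1$, then $E_i\int_0^\eta w(|x(t)|)\,dt=\infty$.
\end{lemma}

\begin{proof}
Kill $Y$ at rate $\kappa_n$ in state $n$, and let $U(l,n)$ be the expected time
that the killed process, started at $l$, spends at $n$. From any state, the
probability of being killed before hitting $0$ is at most
$\sum_{n\ge1}\kappa_nG_n\le1/2$. Hence $U(n,l)\ge U(l,l)/2$ for $n\ge l$. The
killed process is still reversible, so $\theta_lU(l,n)=\theta_nU(n,l)$.

Given the path of $Y$, queue 2 empties at a rate of at most $\kappa_{Y(t)}$. With
$l=i_1$, the expectation in the lemma is therefore at least
\[
\sum_nU(l,n)w(n)\ge\frac{U(l,l)}{2\theta_l}\sum_{n\ge l}\theta_nw(n)=\infty .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
(i) We check \eqref{eq:mon} with $L=4$ and $a=b$, which is allowed because
$A(i+\eu)\subseteq A(i)$. Let $v$ be increasing and $\Delta=v(i+\eu)-v(i)$. As
before, the jumps $\pm\eu$ contribute at least $-2\Delta$. A jump $\mathbf u$ in
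the other coordinate, with rate $\beta$ at $i$ and rate $\beta'$ at $i+\eu$,
contributes
\[
\beta'\bigl(v(i+\eu+\mathbf u)-v(i+\eu)\bigr)
-\beta\bigl(v(i+\mathbf u)-v(i)\bigr).
\]
Either $\beta'=\beta$, or $\mathbf u=-\eu_2$ and $\beta'\le\beta$ because
$\kappa_n$ is nonincreasing. In both cases the contribution is at least
$-\beta'\Delta\ge-\Delta$. So the model is monotone. Its discounted values are
finite because $w(n)=O(n)$ and the arrival rate is bounded.

Under $d$ the process is irreducible, and queue 1 is the ergodic process $Y$.
Queue 2 can be coupled below $1$ plus an $M/M/1$ queue with arrival rate $1/2$
and service rate $1$. The laws of $x(t)$ are thus tight, and $d$ is ergodic.

(ii) By Proposition~\ref{pr:stab} and Theorem~\ref{th:suff}, $J_c^*$ is constant
and attained. Under $d'$ the measure $\rho$ on $\N\times\{0\}$ is invariant and
$\rho_0=1$, so $P_0^{d'}(x(t)=(n,0))\le\rho_n$. By \eqref{eq:rho},
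$J_c(0,d')\le w(0)+\varepsilon$.

(iii) First let $f=d'$, with initial state $(0,1)$. With probability at least
$p_{b_{k-1}+1}/2$, the process reaches $(b_k,0)$ by time $t_k$. It then stays
there for time $t_{k+1}$ with probability at least $e^{-2}$. By \eqref{eq:b},
\[
E_{(0,1)}^{d'}w(|x(t)|)\ge\frac k{2e^2}\qquad\text{for }t_k\le t\le t_{k+1}.
\]
From any $i$ with $i_2\ge1$, the process is at $(0,1)$ at time 1 with positive
probability. This proves the claim for $d'$.

Any other stationary policy $f$ uses action 1 with positive probability at some
state $(n,0)$, and is therefore irreducible on $\N^2$. If it is not positive
recurrent, then $|x(t)|\to\infty$ in probability, and the claim follows because
$w(n)\to\infty$. Suppose that it is positive recurrent, with stationary
distribution $\xi$. A cycle from $0$ to $0$ enters $\{i_2\ge1\}$ with positive
probability, so its expected cost is infinite by Lemma~\ref{le:inf}. Hence
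$\sum_j\xi_jw(|j|)=\infty$. Since $P_i^f(x(t)=j)\to\xi_j$, Fatou's lemma
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:slow}]
Take $w(n)=\min\{n,\phi(n^{1/4})\}$, and let $W=|i|+Z(T)$. Then $|x(t)|\le W$ on
$[0,T]$ and $E_i^dW^3=O(T^3)$. Splitting according to whether $W\le T^2$, we
obtain
\[
C_i(T,d)\le\phi(\sqrt T)\,E_i^d\tau+T\cdot T^{-4}E_i^dW^3=O\bigl(\phi(\sqrt T)\bigr).
\]
This gives the first bound. Following $d$ until $\tau$ and then $f_\alpha$ shows
that
\[
0\le h_\alpha(i)\le C_i(\alpha^{-2},d)
+\int_{\alpha^{-2}}^\infty e^{-\alpha t}(|i|+\Lambda t)\,dt
=O\bigl(\phi(1/\alpha)\bigr). \qedhere
\]
\end{proof}

{\bf Remark:} For $w(n)=n$ the cost is simply the number of customers. The
queueing example of~\cite{cx} also has two queues and a linear cost, and its
analysis uses a Lyapunov estimate for the passage cost in addition to ergodicity.
Theorem~\ref{th:two} shows that monotonicity, ergodicity and linearity of the
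cost cannot by themselves replace that estimate. For a single queue with single
arrivals at a bounded rate, Theorem~\ref{th:main} shows that they can, as far as
the existence of an optimal stationary policy is concerned.

\end{document}
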